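# SHARP MAJORIZATION-TYPE CONVERGENCE RATE BOUNDS OF INEXACT SUBSPACE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knyazev and Argentati bound the tangents of all principal angles in subspace iterations by multiplicative majorization, provided that the transition operator leaves the target subspace and its orthogonal complement invariant. We extend their theorem to steps with an arbitrary error of bounded norm, which may destroy both invariance properties, as well as linearity. We require only that the component of the error in the target subspace be too small to create a right angle. While this holds in the worst case, the tangents after any number of steps are weakly log-majorized by the solutions of independent scalar recurrences. All components of this bound are attained at all steps if the unperturbed operator is normal and the block size exceeds neither the dimension nor the codimension of the target. For errors smaller than half the gap, we obtain the sharp limiting accuracy and the sharp range of initial angles. If such errors come from perturbations of the operator, we also bound, with a sharp vector of rates, the angles between two sequences started less than $\pi/4$ from the target.

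**Key words.** Majorization, angles, subspaces, inexact subspace iterations, noisy power method, Ritz values, indefinite scalar product.

## 1. Introduction.

Subspace iterations improve an approximation $\mathcal Y$ to a target subspace $\mathcal X$ by applying a transition operator $F$. Classical bounds control the largest principal angle, while Knyazev and Argentati [7, Theorem 2.1] control all the angles together. Suppose that $\dim\mathcal Y=\dim\mathcal X$, the angles are acute, both $\mathcal X$ and $\mathcal X^\perp$ are $F$-invariant, and $F|_{\mathcal X}$ is invertible. Their bound is

$$\log\frac{\tan\Theta(\mathcal X,F\mathcal Y)}{\tan\Theta(\mathcal X,\mathcal Y)}\prec_w\log\frac ba, \tag{1.1}$$

where $a$ lists the singular values of $F|_{\mathcal X}$ in increasing order and $b$ lists the largest singular values of $F|_{\mathcal X^\perp}$ in decreasing order. They point out that nonlinear iterations that do not preserve $\mathcal X$ are outside this theory. Inexact solves, sampling and rounding errors all produce such iterations.

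Later work follows two lines. Li and Zhang [11], Saibaba [13], and, closest to [7], Zhou, Argentati, Knyazev and Neymeyr [15] obtain bounds involving all the angles, for functions of a matrix applied exactly. Hardt and Price [6] allow an arbitrary error in every step, and their analysis is extended to larger gaps in [2] and to iterations with momentum in [1]. These bounds for perturbed iterations control the largest angle and are sharp at best up to constant factors. We know of no sharp bound for all the angles in perturbed iterations.

Our main result, Theorem 2.1, is such a bound. It uses the error model of [6], allows any dimensions, and turns into (1.1) for zero error. Its only smallness assumption is the one that keeps the new angles acute. For normal $F$ and $\dim\mathcal Y\le\min\{\dim\mathcal X,\dim\mathcal X^\perp\}$, iterating it gives the exact worst case for the products and the sums of the largest tangents (Theorem 2.2).

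Bound (1.1) comes from a product formula for the matrix of tangents. An error turns this product into a quotient of two sums, whose numerator and denominator share one error budget. We describe the sharing by a positive semidefinite matrix. The numerator and the denominator then turn out to be extremal for the same ordering of its eigenvalues.

## 2. Convergence Rate Bounds of Inexact Subspace Iterations.

We work in $\mathbb C^n$ with a fixed subspace $\mathcal X$ of dimension $p<n$. We first bound the angles after one step, then after many steps, and compare the outcome with a known result. Subsection 2.1 treats Ritz values, and subsection 2.2 treats the angles between two sequences of iterates. Two elementary facts about angles are postponed to Lemma 2.8.

Let $[X,X_\perp]$ be unitary with range $\mathcal R(X)=\mathcal X$. The vector $\Theta(\mathcal X,\mathcal Y)$ lists the $\min\{p,\dim\mathcal Y\}$ principal angles in decreasing order. The singular values $S(M)=[s_1(M),s_2(M),\dots]$ are also decreasing, with zeros appended when needed. We write $\|M\|=s_1(M)$ and $\operatorname{vol}M=\det(M^HM)^{1/2}$. Operations on vectors are componentwise, and monotonicity is understood in the nonstrict sense.

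The weak majorization $x\prec_w y$ means that, for every $j$, the sum of the $j$ largest entries of $x$ is at most that of $y$. For nonnegative vectors, $\log x\prec_w\log y$ means the same for products. For decreasing $r$, the notation $\log(x/y)\prec_w\log r$ means that $\prod_{l\le j}x_{i_l}\le\prod_{l\le j}r_ly_{i_l}$ for all $i_1<\dots<i_j$.

Besides the Courant–Fischer principle and Weyl's bound $|s_l(M+N)-s_l(M)|\le\|N\|$, we use three standard facts.

- **(A)** If $i_1<\dots<i_j$, then $\prod_l s_{i_l}(M_1M_2M_3)\le\prod_l s_l(M_1)s_{i_l}(M_2)s_l(M_3)$. This is the Gelfand–Naimark inequality [3, Theorem III.4.5] applied twice.
- **(B)** If $\log x\prec_w\log y$, and $\varphi$ is continuous with $\varphi(e^z)$ convex and increasing in $z$, then $\varphi(x)\prec_w\varphi(y)$ [3, §II.3].
- **(C)** Let $\mathcal V_1\subset\dots\subset\mathcal V_j$ and $\mathcal W_1\supset\dots\supset\mathcal W_j$ be subspaces of $\mathbb C^d$ with $\dim\mathcal V_l=i_l$ and $\dim\mathcal W_l=d-i_l+1$, where $i_1<\dots<i_j$. Then some $j$-dimensional subspace $\mathcal L$ satisfies $\dim(\mathcal L\cap\mathcal V_l)\ge l$ and $\dim(\mathcal L\cap\mathcal W_l)\ge j-l+1$ for all $l$. This fact underlies Wielandt's minimax principle [3, Theorem III.3.4].

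From now on, $F$ denotes the *unperturbed* operator, for which $\mathcal X$ and $\mathcal X^\perp$ are invariant. Put $F_1=X^HFX$ and $F_2=X_\perp^HFX_\perp$. Let $a_1\le\dots\le a_p$ be the singular values of $F_1$, and let $b_i=s_i(F_2)$. If the columns of $Y$ form an orthonormal basis of $\mathcal Y$, an *inexact step* produces

$$\mathcal Y'=\mathcal R(FY+G),\qquad \|G\|\le\varepsilon,\qquad\|X^HG\|\le\eta, \tag{2.1}$$

where $0\le\eta\le\varepsilon$. The error $G$ may depend on $Y$ in any way. If only $\|G\|$ is known, one takes $\eta=\varepsilon$. A step with an arbitrary operator $\widetilde F$ has this form, with $F$ the block diagonal part of $\widetilde F$ and $G=(\widetilde F-F)Y$.

We call $t\ge0$ *admissible* if $\eta\sqrt{1+t^2}<a_1$. For such $t$ we define

$$h_i(t,u)=\frac{b_it+\sqrt{\varepsilon^2-u^2}\,\sqrt{1+t^2}}{a_i-u\sqrt{1+t^2}},\qquad g_i(t)=\max_{0\le u\le\eta}h_i(t,u). \tag{2.2}$$

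Both functions increase with $t$ and decrease with $i$. The value $g_i(\tan\theta)$ is the worst tangent after one step in the plane with the matrix $\operatorname{diag}(a_i,b_i)$. Maximizing over a ball of possible iterates in this way is familiar from the single-vector theory of preconditioned eigensolvers [9].

**Theorem 2.1.** *Let $\Theta(\mathcal X,\mathcal Y)=[\theta_1,\dots,\theta_d]$, where $d=\min\{p,\dim\mathcal Y\}$. Let $\mathcal Y'$ be given by (2.1) with $\eta<a_1\cos\theta_1$. Then $\Theta(\mathcal X,\mathcal Y')=[\theta_1',\dots,\theta_d']$ also has $d$ components, all less than $\pi/2$, and*

$$\prod_{l=1}^j\tan\theta'_{i_l}\le\prod_{l=1}^j g_l(\tan\theta_{i_l})\qquad\text{for all }1\le i_1<\dots<i_j\le d. \tag{2.3}$$

*Proof.* We prove slightly more. For each choice of indices there are numbers $\eta\ge u_1\ge\dots\ge u_j\ge0$ such that

$$\prod_{l=1}^j\tan\theta'_{i_l}\le\prod_{l=1}^j h_l(\tan\theta_{i_l},u_l). \tag{2.4}$$

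If $\dim\mathcal Y>p$, we multiply $Y$ and $G$ on the right by the matrix of the $p$ leading right singular vectors of $X^HY$; cf. the proof of [8, Theorem 2.4]. This preserves the $\theta_i$ and the error bounds, and replaces $\mathcal Y'$ by a subspace of it. Enlarging a subspace of dimension at least $p$ can only decrease its angles with $\mathcal X$. Hence it suffices to treat $\dim\mathcal Y=d\le p$.

Put $Y'=FY+G$. The $d$th singular value of $X^HY'=F_1X^HY+X^HG$ is at least $a_1\cos\theta_1-\eta>0$. Thus $\dim\mathcal Y'=d$ and the new angles are acute.

By Lemma 2.8(i), the squared tangents for $Y$ and for $Y'$ are the eigenvalues of two Hermitian definite pencils on $\mathbb C^d$. Let $\mathcal V_l$ be spanned by eigenvectors $1,\dots,i_l$ of the pencil for $Y'$, and let $\mathcal W_l$ be spanned by eigenvectors $i_l,\dots,d$ of the pencil for $Y$. Let the columns of $L$ form an orthonormal basis of the subspace given by (C). Denote by $\vartheta_l$ and $\vartheta_l'$ the angles of $\mathcal R(YL)$ and $\mathcal R(Y'L)$ with $\mathcal X$. The Courant–Fischer principle gives

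$$\vartheta_l\le\theta_{i_l},\qquad\vartheta'_l\ge\theta'_{i_l}. \tag{2.5}$$

Put $C=X^HYL$, $N=X_\perp^HYL$, $G_1=X^HGL$ and $G_2=X_\perp^HGL$. The singular values of $C$ and $N$ are the numbers $\cos\vartheta_l$ and $\sin\vartheta_l$, respectively. By Lemma 2.8(i),

$$\prod_{l=1}^j\tan\vartheta_l'=\frac{\operatorname{vol}(F_2N+G_2)}{\operatorname{vol}(F_1C+G_1)}. \tag{2.6}$$

Let $u_1\ge\dots\ge u_j$ be the singular values of $G_1$, so that $u_1\le\eta$. The numbers $v_l=\sqrt{\varepsilon^2-u_l^2}$ increase with $l$. For $0<\delta<a_1\cos\theta_1-\eta$ define

$$U=(G_1^HG_1)^{1/2}+\delta I,\qquad V=(\varepsilon^2I-G_1^HG_1)^{1/2}+\delta I.$$

Since $G_1^HG_1+G_2^HG_2\le\varepsilon^2I$, we have $\|G_1U^{-1}\|\le1$ and $\|G_2V^{-1}\|\le1$.

For the numerator of (2.6), fact (A) gives

$$\log S(F_2NV^{-1})\prec_w\log\left[\frac{b_l\sin\vartheta_l}{v_l+\delta}\right]_{l=1}^j.$$

Weyl's bound and (B) with $\varphi(x)=\log(1+x)$ now yield

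$$\operatorname{vol}(F_2N+G_2)\le\det V\prod_{l=1}^j\bigl(s_l(F_2NV^{-1})+1\bigr)\le\prod_{l=1}^j(b_l\sin\vartheta_l+v_l+\delta).$$

For the denominator, the matrix $M=F_1CU^{-1}$ has the left inverse $K=UC^\dagger F_1^{-1}$, where $\dagger$ denotes the pseudoinverse. Since $M^\dagger=KMM^\dagger$, we have $S(M^\dagger)\le S(K)$. By (A),

$$\log S(M^\dagger)\prec_w\log\left[\frac{u_l+\delta}{a_l\cos\vartheta_l}\right]_{l=1}^j.$$

The numbers in brackets are less than one, so all $j$ singular values of $M$ exceed one. The function $\varphi(x)=-\log(1/x-1)$ satisfies the assumption of (B) on $(0,1)$, because $\varphi(e^z)=z-\log(1-e^z)$. Using Weyl's bound again, we get

$$\operatorname{vol}(F_1C+G_1)\ge\det U\prod_{l=1}^j\left(\frac1{s_l(M^\dagger)}-1\right)\ge\prod_{l=1}^j(a_l\cos\vartheta_l-u_l-\delta).$$

Letting $\delta\to0$, we find that (2.6) is at most $\prod_l h_l(\tan\vartheta_l,u_l)$. Together with (2.5), this proves (2.4). □

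For $\varepsilon=0$ we have $g_l(t)=b_lt/a_l$, so (2.3) is exactly (1.1), now without a restriction on the dimensions. In particular, (1.1) holds for $\dim\mathcal Y>\dim\mathcal X$, where a failure is suspected in [7].

The functions $g_l$ are nonlinear, so bounds for consecutive steps cannot simply be multiplied. They nevertheless combine without loss.

**Theorem 2.2.** *Let $\mathcal Y_{k+1}$ be obtained from $\mathcal Y_k$ by a step (2.1), and let $\Theta(\mathcal X,\mathcal Y_0)<\pi/2$. Define*

$$t^{(0)}=\tan\Theta(\mathcal X,\mathcal Y_0),\qquad t_i^{(k+1)}=g_i\bigl(t_i^{(k)}\bigr).$$

*If $t_1^{(0)},\dots,t_1^{(k-1)}$ are admissible, then*

$$\log\tan\Theta(\mathcal X,\mathcal Y_k)\prec_w\log t^{(k)}. \tag{2.7}$$

*If $F$ is normal and $d\le\min\{p,n-p\}$, then for any $d$ prescribed acute initial angles there are a $d$-dimensional $\mathcal Y_0$ and errors satisfying (2.1) such that $\tan\Theta(\mathcal X,\mathcal Y_k)=t^{(k)}$ for all these $k$ simultaneously.*

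*Proof.* Each $t^{(k)}$ is decreasing. We argue by induction, with $s=\tan\Theta(\mathcal X,\mathcal Y_k)$, $t=t^{(k)}$, $\log s\prec_w\log t$, and $t_1$ admissible. Since $s_1\le t_1$, Theorem 2.1 applies. By (2.4) with $i_l=l$, it suffices to prove that

$$\prod_{l=1}^jh_l(s_l,u_l)\le\prod_{l=1}^jh_l(t_l,u_l)\quad\text{whenever }\eta\ge u_1\ge\dots\ge u_j\ge0. \tag{2.8}$$

By continuity we may increase $\varepsilon$ slightly, so that all $v_l=\sqrt{\varepsilon^2-u_l^2}$ are positive. We may also add a small $\delta>0$ to all entries of $s$ and $t$. This preserves their relation, by (B) with $\varphi(x)=\log(x+\delta)$.

At $x=\tan\theta$, differentiation gives

$$\frac{\partial\log h_l(x,u_l)}{\partial\log x}=1-\frac{\cos^2\theta}{1+(b_l/v_l)\sin\theta}+\frac{(u_l/a_l)\sin^2\theta}{\cos\theta-u_l/a_l}.$$

This expression is nonnegative and increases with each of $\theta$, $b_l/v_l$ and $u_l/a_l$. Therefore $\log h_l$ is convex in $\log x$, and the values $w_l$ of the derivative at $x=s_l$ satisfy $w_1\ge\dots\ge w_j\ge w_{j+1}:=0$. Hence

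$$\sum_{l=1}^j\log\frac{h_l(s_l,u_l)}{h_l(t_l,u_l)}\le\sum_{l=1}^jw_l\log\frac{s_l}{t_l}=\sum_{m=1}^j(w_m-w_{m+1})\sum_{l=1}^m\log\frac{s_l}{t_l}\le0,$$

which is (2.8).

For the last claim, choose orthonormal eigenvectors $x_i\in\mathcal X$ and $z_i\in\mathcal X^\perp$ of $F$ whose eigenvalues have moduli $a_i$ and $b_i$, for $i\le d$. Then $Fx_i=a_ix_i'$ and $Fz_i=b_iz_i'$, where $x_i'$ and $z_i'$ are unimodular multiples of $x_i$ and $z_i$. Let $Y$ have the columns $x_i\cos\theta_i+z_i\sin\theta_i$. Let $G$ have the columns $-u_ix_i'+\sqrt{\varepsilon^2-u_i^2}\,z_i'$, where $u_i$ maximizes $h_i(\tan\theta_i,\cdot)$.

The bounds in (2.1) hold because different columns lie in orthogonal planes. After normalization, the columns of $FY+G$ have the same form as those of $Y$, with tangents $g_i(\tan\theta_i)$. The construction can thus be repeated. □

By (B), bound (2.7) implies $\tan^q\Theta(\mathcal X,\mathcal Y_k)\prec_w(t^{(k)})^q$ for every $q>0$, and the same example attains these bounds. The example also explains the assumption of Theorem 2.1. If $\eta\ge a_1\cos\theta_1$, the choice $u_1=a_1\cos\theta_1$ makes the first new column orthogonal to $\mathcal X$.

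When there is a gap between $a_1$ and $b_1$, the recurrences have explicit bounds.

**Corollary 2.3.** *Let $\eta=\varepsilon$ and $0<2\varepsilon<a_1-b_1$. Define*

$$\theta_i^*=\frac12\arcsin\frac{2\varepsilon}{a_i-b_i},\qquad t^*=\tan\theta^*,$$

*and assume that $\Theta(\mathcal X,\mathcal Y_0)<\pi/2-\theta_1^*$. Put $\hat t=\max\{t^{(0)},t^*\}$ and $\kappa=\varepsilon(\hat t+t^*)/2$. Then $b+\kappa<a-\kappa$, and for all $k$*

$$\log\tan\Theta(\mathcal X,\mathcal Y_k)\prec_w\log\left(t^*+\left(\frac{b+\kappa}{a-\kappa}\right)^k(\hat t-t^*)\right). \tag{2.9}$$

*Proof.* Every $t\in[0,1/t_1^*]$ is admissible, because $\varepsilon/\sin\theta_1^*=(a_1-b_1)\cos\theta_1^*<a_1$. Also $\hat t_i<1/t_1^*\le1/t_i^*$.

We fix $i$ and omit it. For $z\ge0$, the maximum of $uz+\sqrt{\varepsilon^2-u^2}$ over $u\in[0,\varepsilon]$ is $\varepsilon\sqrt{1+z^2}$. Thus $g(t)\le z$ if and only if

$$bt+\varepsilon\sqrt{(1+t^2)(1+z^2)}\le az, \tag{2.10}$$

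and $g(t)=z$ corresponds to equality. The roots of $\varepsilon(1+t^2)=(a-b)t$ are $t^*$ and $1/t^*$. Hence these are fixed points of $g$, and $g(t)\le t$ between them. Since $g$ is increasing, the orbit of $\hat t$ stays in $[t^*,\hat t\,]$ and dominates $t^{(k)}$.

Let $t$ and $z=g(t)$ belong to this orbit. In the equality case of (2.10), bound the square root by $1+(t^2+z^2)/2$ and subtract the equation for $t^*$. This gives

$$a(z-t^*)\le b(t-t^*)+\kappa(t-t^*)+\kappa(z-t^*).$$

Finally, $2\kappa<\varepsilon(1/t^*+t^*)=a-b$. Now (2.9) follows from (2.7). □

In the example of Theorem 2.2, the initial angles $\theta^*$ persist forever, and so does a largest initial angle equal to $\pi/2-\theta_1^*$. Thus neither the limiting accuracy nor the range of initial angles can be improved. The angle $\theta_1^*$ is that of the Davis–Kahan $\sin2\theta$ theorem [5]. Here the perturbation changes at every step, and the $i$th component of the bound has its own gap $a_i-b_i$.

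For comparison, we state the closest known bound in our notation.

**Theorem 2.4** (Hardt and Price [6, Lemma 2.3]). *In the real case, let $F$ be symmetric, let $\mathcal X$ be its dominant invariant subspace, and let $\dim\mathcal Y\ge p$. If $4\eta\le(a_1-b_1)\cos\theta_1$ and $4\varepsilon\le(a_1-b_1)\zeta$ for some $\zeta<1$, then*

$$\tan\theta_1'\le\max\bigl\{\zeta,\ \max\{\zeta,(b_1/a_1)^{1/4}\}\tan\theta_1\bigr\}.$$

The proof in [6] estimates the quotient $(b_1\sin\theta_1+\varepsilon)/(a_1\cos\theta_1-\eta)$, which is at least $g_1(\tan\theta_1)$. Theorem 2.4 therefore follows from the elementary case $j=i_1=1$ of (2.3). Over many steps, [6, Theorem 2.4] reaches the tangent $5\varepsilon/(a_1-b_1)$ if $\varepsilon<(a_1-b_1)/10$. Our $t_1^*$ is asymptotically five times smaller as $\varepsilon\to0$, and it applies to all $\varepsilon<(a_1-b_1)/2$.

The main gain comes from $j>1$. For example, let $b_i=1$, $a_1=1+\delta$, $a_2=\dots=a_p=2$, $\varepsilon=\delta/4$ and $d=p$, where $0<\delta<1$. Then $\theta_1^*=\pi/12$, while $t_i^*\le\delta/2$ for $i\ge2$. The largest angle alone bounds the limiting sum of squared tangents at best by $p\tan^2(\pi/12)$. Bound (2.9) gives $\tan^2(\pi/12)+(p-1)\delta^2/4$.

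Our results do not replace those of [1], which concern a different iteration. Nor do they replace the bounds in [2, 15] that reach larger gaps by using more information about the initial subspace.

### 2.1. Convergence Rate Bounds for Ritz Values.

As in [7], a Rayleigh–Ritz error bound converts the angles into eigenvalue errors. Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

**Theorem 2.5.** *Let $\lambda_p>\lambda_{p+1}$, let $\mathcal X$ be the invariant subspace of $A$ for $\lambda_1,\dots,\lambda_p$, and let $F=f(A)$ and $\dim\mathcal Y_0\ge p$. Under the assumptions of (2.7), the $p$ largest Ritz values $\mu_1\ge\dots\ge\mu_p$ of $A$ on any subspace $\mathcal Z\supseteq\mathcal Y_k$ satisfy*

$$0\le\left[\frac{\lambda_i-\mu_i}{\mu_i-\lambda_n}\right]_{i=1}^p\prec_w\bigl(t^{(k)}\bigr)^2.$$

*Proof.* The case $\mathcal Z=\mathcal X$ is trivial. Otherwise, the smallest Ritz value $\lambda_*$ on $\mathcal X+\mathcal Z$ satisfies $\lambda_n\le\lambda_*\le\lambda_{p+1}<\lambda_p$. Also $\Theta(\mathcal X,\mathcal Z)\le\Theta(\mathcal X,\mathcal Y_k)<\pi/2$. Under these conditions, [8, Theorem 2.4] states that $\mu_p>\lambda_*$ and

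$$0\le\left[\frac{\lambda_i-\mu_i}{\mu_i-\lambda_*}\right]_{i=1}^p\prec_w\tan^2\Theta(\mathcal X,\mathcal Z).$$

Replace $\lambda_*$ by $\lambda_n$, and apply (2.7) and (B). □

Suppose that $\lambda_n<\lambda_{p+1}$ and that $f$ is the Chebyshev polynomial of degree $m$ for $[\lambda_n,\lambda_{p+1}]$. Then $a_i=f(\lambda_{p+1-i})$ and $b_i\le1$. One step with $\varepsilon=0$ and $\mathcal Z=\mathcal Y_0+A\mathcal Y_0+\dots+A^m\mathcal Y_0$ gives the block Lanczos bound of [7, Theorem 2.5]. For $\varepsilon>0$, the trial subspace need only contain an approximation of the filtered block in the sense of (2.1). We do not estimate $\varepsilon$ for particular implementations.

### 2.2. Convergence Rate Bounds for Pairs of Subspaces.

The angles to $\mathcal X$ need not tend to zero. If the errors come from perturbations of the operator, however, two sequences of iterates can still approach each other. To find the rates, we use the indefinite form $[y]=y^HJy$, where $J=XX^H-X_\perp X_\perp^H$.

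Call a subspace $\mathcal Y$ *positive* if $\dim\mathcal Y=p$ and $[y]>0$ for all nonzero $y\in\mathcal Y$. The latter condition means that $\Theta(\mathcal X,\mathcal Y)<\pi/4$. By the singular value decomposition, two positive subspaces have *principal bases* $Y$ and $Z$ with $Y^HJY=Z^HJZ=I$ and $Y^HJZ=\operatorname{diag}(c)$, where $c\ge0$ is decreasing. Then

$$[Y+Z,\,Y-Z]^HJ\,[Y+Z,\,Y-Z]=2\operatorname{diag}(1+c,\,1-c). \tag{2.11}$$

Since $J$ has only $p$ positive eigenvalues, $c\ge1$. We define the hyperbolic angles $\Phi(\mathcal Y,\mathcal Z)$ by $\cosh\Phi=c$, and put

$$\tau(\mathcal Y,\mathcal Z)=\tanh(\Phi/2)=\sqrt{(c-1)/(c+1)}.$$

An operator $\widetilde F$ is *strictly $J$-separated* if $\widetilde F^HJ\widetilde F-\sigma J$ is positive definite for some $\sigma>0$. Such an operator maps positive subspaces onto positive subspaces. Diagonalizing this definite matrix simultaneously with $J$, we obtain a matrix $W$ with

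$$W^HJW=\operatorname{diag}(I_p,-I_{n-p}),\qquad W^H\widetilde F^HJ\widetilde FW=\operatorname{diag}(\alpha^2,-\beta^2),\qquad\alpha_i^2>\sigma>\beta_l^2. \tag{2.12}$$

Here $\beta^2\ge0$, because the second matrix has at most $p$ positive eigenvalues. We take $\alpha>0$ increasing and $\beta\ge0$ decreasing, with $\beta_i=0$ for $i>n-p$.

The numbers $\alpha_i$ and $\beta_i$ are the eigenvalues of Potapov's $J$-modulus; see Wojtkowski [14]. Contraction of subspaces by operators that preserve such cones is a classical idea [4, 10, 12, 14]. To our knowledge, the earlier results give nonexpansion or a single contraction factor. The next theorem gives a sharp vector of factors.

**Theorem 2.6.** *If $\widetilde F$ is strictly $J$-separated and $\mathcal Y$ and $\mathcal Z$ are positive, then*

$$\log\frac{\tau(\widetilde F\mathcal Y,\widetilde F\mathcal Z)}{\tau(\mathcal Y,\mathcal Z)}\prec_w\log\frac\beta\alpha. \tag{2.13}$$

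*For every such $\widetilde F$ and every decreasing $\tau\in[0,1)^p$ with at most $n-p$ nonzero entries, some pair satisfies $\tau(\mathcal Y,\mathcal Z)=\tau$ and $\tau(\widetilde F\mathcal Y,\widetilde F\mathcal Z)=\beta\tau/\alpha$.*

*Proof.* Let $Y,Z$ be principal bases of $\mathcal Y,\mathcal Z$, with the vectors $c$ and $\tau$. Choose bases $\hat Y,\hat Z$ of $\mathcal Y,\mathcal Z$ such that $\widetilde F\hat Y,\widetilde F\hat Z$ are principal bases of the images, with the vectors $c'$ and $\tau'$. Put $B_\pm=\hat Y\pm\hat Z$ and

$$P=B_+^HJB_+,\quad Q=-B_-^HJB_-,\quad P'=(\widetilde FB_+)^HJ\widetilde FB_+,\quad Q'=-(\widetilde FB_-)^HJ\widetilde FB_-.$$

By (2.11), $P'=2\operatorname{diag}(c'+1)$ and $Q'=2\operatorname{diag}(c'-1)$. Separation gives $\sigma Q\ge Q'\ge0$. Moreover, $P-Q=2\hat Y^HJ\hat Y+2\hat Z^HJ\hat Z>0$, so $P>0$.

We claim that each of the three inequalities between quadratic forms

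$$Q'\le\beta_i^2Q,\qquad Q\le\tau_i^2P,\qquad\alpha_i^2P\le P'$$

holds on some subspace of $\mathbb C^p$ of codimension at most $i-1$.

By (2.12), $[\widetilde Fy]\ge\beta_i^2[y]$ if the coordinates of $W^{-1}y$ belonging to $\beta_1,\dots,\beta_{i-1}$ vanish. Substituting $y=B_-\xi$ gives the first inequality. Likewise, $[\widetilde Fy]\ge\alpha_i^2[y]$ if the coordinates belonging to $\alpha_1,\dots,\alpha_{i-1}$ vanish, and $y=B_+\xi$ gives the third.

For the second, write $\hat Y\xi=Y(\mu+\nu)$ and $\hat Z\xi=Z(\mu-\nu)$, where $\mu$ and $\nu$ depend linearly on $\xi$. Then $B_\pm\xi=(Y\pm Z)\mu+(Y\mp Z)\nu$, and (2.11) gives

$$\xi^H(\tau_i^2P-Q)\xi=2\sum_{l=1}^p(c_l+1)\bigl((\tau_i^2-\tau_l^2)|\mu_l|^2+(1-\tau_i^2\tau_l^2)|\nu_l|^2\bigr).$$

This is nonnegative if $\mu_1=\dots=\mu_{i-1}=0$, which proves the claim.

By the claim and the Courant–Fischer principle, the matrices

$$M_1=Q'^{1/2}(Q^{1/2})^\dagger,\qquad M_2=Q^{1/2}P^{-1/2},\qquad M_3=P^{1/2}P'^{-1/2}$$

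satisfy $S(M_1)\le\beta$, $S(M_2)\le\tau$ and $S(M_3)\le1/\alpha$. Since $\ker Q\subseteq\ker Q'$, their product is $Q'^{1/2}P'^{-1/2}=\operatorname{diag}(\tau')$. Now (A) gives (2.13).

For equality, let $T$ be the $(n-p)\times p$ diagonal matrix with entries $\tau_i$, and take the ranges of $W\begin{bmatrix}I\\ \pm T\end{bmatrix}$. By (2.12), $c=(1+\tau^2)/(1-\tau^2)$ and $c'=(\alpha^2+\beta^2\tau^2)/(\alpha^2-\beta^2\tau^2)$, as required. □

If $\widetilde F=F$ and $\mathcal Z=J\mathcal Y$, then $\tau(\mathcal Y,\mathcal Z)=\tan\Theta(\mathcal X,\mathcal Y)$, and (2.13) again takes the form (1.1). We now return to the usual angles.

**Theorem 2.7.** *Let $\|E_k\|\le\varepsilon<(a_1-b_1)/2$, $\mathcal Y_{k+1}=(F+E_k)\mathcal Y_k$ and $\mathcal Z_{k+1}=(F+E_k)\mathcal Z_k$. Let $\mathcal Y_0$ and $\mathcal Z_0$ have dimension $p$, and let their angles with $\mathcal X$ be at most $\omega<\pi/4$. Then*

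$$\log\frac{\sin\Theta(\mathcal Y_k,\mathcal Z_k)}{\sin\Theta(\mathcal Y_0,\mathcal Z_0)}\prec_w\log\frac{\rho^k}{\cos2\omega},\qquad\rho=\frac{b+\varepsilon}{a-\varepsilon}<1. \tag{2.14}$$

*Proof.* By continuity in $\varepsilon$ we may assume that $\|E_k\|<\varepsilon$. Fix $E=E_k$ and put $\widetilde F=F+E$. Split $y=x+z$, $\widetilde Fy=x'+z'$ and $Ey=e_1+e_2$ along $\mathcal X\oplus\mathcal X^\perp$. Suppose that, for some $\gamma\ge\varepsilon$,

$$\|Fx\|\ge(\gamma+\varepsilon)\|x\|,\qquad\|Fz\|\le(\gamma-\varepsilon)\|z\|. \tag{2.15}$$

The triangle and Cauchy–Schwarz inequalities give

$$(\gamma+\varepsilon)\|x\|^2\le\frac{\|x'\|^2}\gamma+\frac{\|e_1\|^2}\varepsilon,\qquad\frac{\|z'\|^2}\gamma\le(\gamma-\varepsilon)\|z\|^2+\frac{\|e_2\|^2}\varepsilon.$$

Adding them, we obtain for $y\ne0$

$$[\widetilde Fy]\ge\gamma^2[y]+\frac\gamma\varepsilon\bigl(\varepsilon^2\|y\|^2-\|Ey\|^2\bigr)>\gamma^2[y].$$

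For $\gamma=(a_1+b_1)/2$, condition (2.15) holds for all $y$. Thus $\widetilde F$ is strictly $J$-separated.

For $\gamma=a_i-\varepsilon$, condition (2.15) holds on a subspace of codimension $i-1$. This subspace contains a nonzero $y$ in the span of the columns of $W$ belonging to $\alpha_1,\dots,\alpha_i$. There $[y]>0$ and $[\widetilde Fy]\le\alpha_i^2[y]$, so $\alpha_i\ge a_i-\varepsilon$.

For $\gamma=b_i+\varepsilon$ and $i\le n-p$, the same argument applies to the columns belonging to $\beta_1,\dots,\beta_i$. There $[y]<0$ and $[\widetilde Fy]\le\beta_i^2[y]$, so $\beta_i\le b_i+\varepsilon$. For $i>n-p$ this bound is trivial.

Hence $\beta/\alpha\le\rho$ at every step. Put $\tau^{(k)}=\tau(\mathcal Y_k,\mathcal Z_k)$. Applying (2.13) repeatedly with a fixed set of indices gives $\log(\tau^{(k)}/\tau^{(0)})\prec_w\log\rho^k$, and in particular $\tau^{(k)}\le\tau^{(0)}$. Since $\sinh\Phi=2\tau/(1-\tau^2)$, the same majorization holds with $\sinh\Phi$ in place of $\tau$. Lemma 2.8(ii) completes the proof. □

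The rates $\rho$ are attained if $F$ is normal and $2p\le n$. Let $E_k$ be diagonal in the eigenbasis of $F$, decreasing the moduli of the eigenvalues on $\mathcal X$ by $\varepsilon$ and increasing the others by $\varepsilon$. Take $\mathcal Z_0=\mathcal X$, and $\mathcal Y_0$ as in the proof of Theorem 2.2. Every step then multiplies the $i$th tangent by $\rho_i$.

Theorem 2.7 also covers a fixed, possibly nonnormal, operator $F+E$ with $0<\|E\|\le\varepsilon$. For $\mathcal Y_0=\mathcal X$, all iterates stay within the angle $\theta_1^*$ of $\mathcal X$, by Corollary 2.3. Bound (2.14) with $\mathcal Z_0=\mathcal Y_1$ shows that they form a Cauchy sequence. Its limit $\widetilde{\mathcal X}$ is positive and invariant under $F+E$. With $\mathcal Z_0=\widetilde{\mathcal X}$, bound (2.14) describes the convergence to $\widetilde{\mathcal X}$ from any positive initial subspace.

It remains to prove the two facts about angles. The first is well known; cf. [7, Theorem 2.7].

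**Lemma 2.8.** *(i) If $X^HM$ has full column rank, then $\tan^2\Theta(\mathcal X,\mathcal R(M))$ is the vector of eigenvalues of the pencil $(M^HX_\perp X_\perp^HM,\ M^HXX^HM)$. In particular, the product of the tangents is $\operatorname{vol}(X_\perp^HM)/\operatorname{vol}(X^HM)$.*

*(ii) If $\mathcal Y$ and $\mathcal Z$ have dimension $p$ and their angles with $\mathcal X$ are at most $\omega<\pi/4$, then*

$$\sin\Theta(\mathcal Y,\mathcal Z)\le\sinh\Phi(\mathcal Y,\mathcal Z)\le\frac{\sin\Theta(\mathcal Y,\mathcal Z)}{\cos2\omega}.$$

*Proof.* (i) The eigenvalues do not depend on the basis of $\mathcal R(M)$. In an orthonormal basis of principal vectors, the pencil is $(\operatorname{diag}\sin^2\Theta,\operatorname{diag}\cos^2\Theta)$.

(ii) Let $Y$ and $Z_\perp$ be orthonormal bases of $\mathcal Y$ and $\mathcal Z^\perp$, and let $Z$ be a basis of $\mathcal Z$ with $Z^HJZ=I$. The pairs $\mathcal X,\mathcal Z$ and $\mathcal X^\perp,\mathcal Z^\perp$ have the same largest angle. Hence the eigenvalues of $\Gamma=Y^HJY$ and $\Delta=-Z_\perp^HJZ_\perp$ lie in $[\cos2\omega,1]$. The identity

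$$JZZ^HJ-J=Z_\perp\Delta^{-1}Z_\perp^H$$

is checked by applying both sides to $[Z,JZ_\perp]$. This matrix is nonsingular, since its Gram matrix with respect to $J$ is $\operatorname{diag}(I,-\Delta)$. Multiplying the identity by $Y\Gamma^{-1/2}$ on the right and by its adjoint on the left gives $\sinh\Phi=S(\Delta^{-1/2}Z_\perp^HY\Gamma^{-1/2})$. Since $\sin\Theta(\mathcal Y,\mathcal Z)=S(Z_\perp^HY)$, both inequalities follow. □

## Conclusions.

The multiplicative majorization bound of Knyazev and Argentati extends to steps that are neither linear nor invariant on the target, as long as the error cannot create a right angle. For a normal unperturbed operator and block size at most $\min\{p,n-p\}$, the worst case over any number of such steps splits into independent planar problems, each with its own pair of singular values. Perturbations of the operator smaller than half the gap change the rates $b/a$ to at most $(b+\varepsilon)/(a-\varepsilon)$ for pairs of subspaces less than $\pi/4$ from the target. We have not obtained comparable sharp bounds for perturbed three-term recurrences, or bounds that gain from oversampling.
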